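# Bounding the Multi-class Bayes Error When the Classes Are Sampled

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Henze–Penrose (GHP) bound of Yasaei Sekeh, Oselio and Hero is learned from one minimal spanning tree and locates the multi-class Bayes error rate (BER) within a factor of 2. For arbitrary classes this factor is optimal. In problems with many labels, however, the classes are often themselves a sample, for example of speakers, faces or codewords. We ask how tight the bound is in that case. We prove that for independent draws from any population of densities, the mean GHP bound is at most π/2 times the mean BER. The constant is optimal for every number of classes. We determine the optimal trade-off to second order at low error and to first order at high error, and show that it lies strictly below the many-class Cover–Hart curve at every error level. For the Jensen–Shannon bound we prove a linear Fano inequality, in which the binary entropy term is replaced by π times the BER. The factor π/2 also holds with high probability for a single draw of many classes, up to a vanishing correction.

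**Index Terms.** Bayes error rate, multi-class classification, Henze–Penrose divergence, Cover–Hart inequality, Fano inequality, random classes.

## I. Introduction

Before a classifier is designed, it is useful to know how well any classifier could do. For a problem with priors $p_1,\dots,p_m$ and class densities $f_1,\dots,f_m$ on $\mathbb R^d$, this limit is the Bayes error rate

$$\epsilon=1-\int\max_i p_if_i(x)\,dx .$$

Yasaei Sekeh, Oselio and Hero [1] bound it by a quantity $G$, the limiting fraction of minimal spanning tree (MST) edges that join differently labeled points. Their bounds give $\epsilon\le G\le2\epsilon$ for every $m$. Their experiments take more and more classes from one fixed family and follow the tightness of the bounds as $m$ grows.

This suggests a question. If the classes are drawn from a common population, can the worst case $G\approx2\epsilon$ still occur?

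It cannot, whatever the population. A ratio near 2 requires most of the error to arise where the second most likely class is far behind the first. Independent draws also produce near ties, and these contribute heavily to the BER. We determine the exact size of this effect.

### A. Related Work

MST bounds on the BER were introduced for two classes in [2] and summed over pairs of classes in [3]. The quantity $G$ of [1] is also the limiting nearest neighbor error, so the population bounds of [1] coincide with those of Cover and Hart [4]. They are the best possible bounds in terms of $G$ and $m$. Exact worst-case bounds are also known for conditional entropy [5] and for other measures of separation [6]. Direct estimators of the BER are developed in [7], and estimators including the GHP bounds are compared in [8].

In coding theory, $G$ is the error of the decoder that samples from the posterior. The factor 2 appears there in [9]–[11]. For random codes this decoder is known to attain the random coding error exponent [12]. We know of no earlier constant below 2 that holds for random codes on all channels. The constants in our Theorems 1 and 4 do arise as low-noise limits for fixed Gaussian constellations [13].

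The sampled-class model goes back to Shannon's random codes. Zheng, Achanta and Benjamini [14] use it to extrapolate accuracy in $m$, by means of the uniformly distributed rank of a class in its population. We use the same ranks. Bounding independent order statistics through their quantile function is the method of Hartley and David [15] and Gumbel [16], and our Theorem 3 is an analogue of their inequality. We also use the propriety of the Brier and logarithmic scores [17].

For $m=2$, Theorem 1 can be reduced to a Hilbert-type inequality for a homogeneous kernel [18, Ch. IX]. The correction in Theorem 2 has the form found for finite sections of Hilbert's inequality [19]. For $m\ge3$ the problem is no longer quadratic, and the main point is that the constants stay the same.

### B. Contribution

First, we prove that sampling the classes lowers the factor 2 to exactly π/2, with no assumption on the shape, smoothness or dimension of the densities. Second, we find the optimal bound at both ends of the error range. Third, we obtain a lower bound on the BER that is linear in the conditional entropy, which is impossible for arbitrary classes. Finally, we transfer the factor π/2 to a single sampled problem and to the subproblems of any fixed large problem.

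### C. Organization of the paper

Section II defines the model. Section III reviews the existing bounds and states the new ones. Section IV treats their use on data, Section V compares them numerically, and Section VI concludes. Proofs are in the Appendix.

## II. The GHP-Integral and Sampled Classes

### A. Generalized HP-Integral

Let $f^{(m)}=\sum_kp_kf_k$. Following [1], put

$$\delta^m_{ij}=\int\frac{p_ip_jf_if_j}{f^{(m)}}\,dx,\qquad G=2\sum_{i<j}\delta^m_{ij}.$$

Let $H$ be the conditional entropy of the label given the feature, in nats. It equals the entropy of the priors minus the generalized Jensen–Shannon (JS) divergence.

### B. Sampled Classes

A *population* is the law of a random pair $(w,f)$, where $w\in(0,1]$ is a weight and $f$ is a jointly measurable random density. Draw $m\ge2$ independent pairs $(w_i,f_i)$, and set $W=\sum_iw_i$ and $p_i=w_i/W$. Define

$$\bar\epsilon=\frac{\mathbb E[W\epsilon]}{\mathbb EW},\qquad \bar G=\frac{\mathbb E[WG]}{\mathbb EW},\qquad \bar H=\frac{\mathbb E[WH]}{\mathbb EW}.$$

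For equal priors, $w\equiv1$, these are ordinary expectations. All the upper bounds below remain valid when Lebesgue measure is replaced by any σ-finite measure.

### C. A Relation Between Populations and Scalar Laws

For $z\in[0,\infty)^m$ write $s=\sum_iz_i$ and

$$b(z)=s-\max_iz_i,\qquad g(z)=s-\frac{\sum_iz_i^2}{s},\qquad h(z)=\sum_iz_i\ln\frac s{z_i}.$$

All three functions are 0 at $z=0$. Below, $Z=(Z_1,\dots,Z_m)$ has i.i.d. nonnegative integrable entries.

**Lemma 1.** *Fix $m$ and $\lambda,\mu\ge0$.*

*(a) If $\mathbb Eg(Z)\le\lambda\,\mathbb Eb(Z)+\mu\,\mathbb Es$ for every such $Z$, then $\bar G\le\lambda\bar\epsilon+\mu$ for every population. The same holds with $h,\bar H$ in place of $g,\bar G$.*

*(b) If $\mathbb EZ_1>0$, some population with equal priors has $(\bar\epsilon,\bar G,\bar H)=(\mathbb Eb,\mathbb Eg,\mathbb Eh)/\mathbb Es$.*

The population in (b) consists of the rotations of one density around a circle. All our extremal examples are of this kind.

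## III. Bounds on the Bayes Error Rate

### A. GHP Bound

Theorem 1 of [1] can be written as

$$\epsilon\le G\le2\epsilon-\frac m{m-1}\,\epsilon^2. \tag{1}$$

The right side is attained when the posterior is always a permutation of $(1-\epsilon,\frac\epsilon{m-1},\dots,\frac\epsilon{m-1})$. Random relabeling does not change this example, so exchangeability of the $m$ classes gives no improvement. The best upper bound valid for all $m$ is $2\epsilon-\epsilon^2$.

### B. JS Bound

With $\epsilon_{\rm JS}=H/(2\ln2)$, Lin's bounds [20] are $\epsilon_{\rm JS}^2/(m-1)\le\epsilon\le\epsilon_{\rm JS}$. The optimal lower bound in terms of $H$ is Fano's inequality

$$H\le\epsilon\ln\frac1\epsilon+(1-\epsilon)\ln\frac1{1-\epsilon}+\epsilon\ln(m-1). \tag{2}$$

The same example attains it. Hence $H/\epsilon$ is unbounded, even for two classes.

### C. Proposed Bounds for Sampled Classes

**Theorem 1.** *For every population and every $m\ge2$,*

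$$\frac2\pi\,\bar G\le\bar\epsilon\le\bar G. \tag{3}$$

*For each $m$, both constants are optimal.*

In particular, the mean limiting nearest neighbor error is at most π/2 times the mean BER. The same factor compares posterior sampling with maximum likelihood decoding for codes with i.i.d. codewords, at every rate and block length.

To describe the optimal bound at a given error level, define

$$\Gamma_m(t)=\sup\{\bar G:\ \bar\epsilon\le t\},\qquad\Gamma(t)=\sup_m\Gamma_m(t),$$

where the first supremum is over populations. The next theorem shows how the constant π/2 is approached.

**Theorem 2.** *For each $m\ge2$, as $t\to0$,*

$$\Gamma_m(t)=\frac\pi2\,t\left(1-\frac{\pi^2(\pi^2-8)/8+o(1)}{\ln^2(1/t)}\right).$$

*The same expansion holds for $\Gamma(t)$.*

With many classes the accuracy $A=1-\bar\epsilon$ may be small. The $m$-free form of (1) then gives $1-\bar G\ge A^2$. Sampling improves this by an asymptotic factor of exactly 2.

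**Theorem 3.** *For $0<A<1$,*

$$1-\Gamma(1-A)\ge\Psi(A):=4\left[\ln(1+A)-\frac A{1+A}\right]. \tag{4}$$

*For $A<1/2$ the left side is at most $2A^2/(1-2A)$. It is therefore $(2+o(1))A^2$ as $A\to0$. Moreover, $\Gamma(t)<2t-t^2$ for every $t\in(0,1)$.*

For the JS bound, sampling changes the order of magnitude.

**Theorem 4.** *For every population and every $m\ge2$,*

$$\bar H\le\pi\bar\epsilon+\bar\epsilon\ln(m-1). \tag{5}$$

*The coefficient $\pi+\ln(m-1)$ is optimal for $m=2$, and is within an additive π of optimal for every $m$.*

Inequality (5) is stronger than (2) whenever $0<\bar\epsilon\le0.1$.

These results separate the three upper bounds compared in [1]. For sampled classes, the worst ratio to the BER is π/2 for the GHP bound and of order $\ln m$ for the JS bound. For the pairwise bound it is at least $m/2$, as identical equiprobable classes show.

## IV. Learning the Bounds from Data

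Fix the classes and draw $n$ labeled points. Let $\mathfrak R_n$ count the edges of the global MST whose endpoints have different labels. Theorem 4 of [1], summed over pairs of labels, gives $\mathfrak R_n/n\to G$. It remains to pass from averages to the one problem that was drawn.

**Theorem 5.** *For every population and $\alpha\in(0,1)$, with probability at least $1-\alpha$ over the classes,*

$$\frac2\pi\left(\sqrt G-6\sqrt{\frac{\ln(2/\alpha)}W}\right)_+^2\le\epsilon\le G .$$

For equal priors $W=m$. Once $mG$ is large, the statistic of [1] therefore brackets the BER within a factor $\pi/2+o(1)$, with no further computation.

There is also a consequence that assumes no sampling model.

**Proposition 1.** *Fix any $N\ge m$ densities. Let $\langle\cdot\rangle$ denote the average over all $m$-class subproblems, each with equal priors. Then*

$$\langle G\rangle\le\frac\pi2\langle\epsilon\rangle+\frac{2(m-1)}N .$$

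## V. Numerical Comparison

The table evaluates the lower bounds on $\bar\epsilon$ that are valid for all $m$, rounded down.

| $\bar G$ | 0.05 | 0.20 | 0.50 | 0.90 | 0.99 |
|---|---|---|---|---|---|
| From (1) | 0.025 | 0.105 | 0.292 | 0.683 | 0.900 |
| From (3) and (4) | 0.031 | 0.127 | 0.318 | 0.738 | 0.925 |

At low error the lower bound rises by the factor $4/\pi$, about 27%. For fixed $m$ and an error near the chance level $1-1/m$, the bound (1) is still the better one, and the bounds can be used together.

## VI. Conclusion

When the classes are drawn independently, the GHP bound is tight within a factor π/2 on average, and Fano's inequality becomes linear. Both results come from forecasting the label using only the population ranks of the two most likely classes. We have not determined $\Gamma(t)$ exactly at intermediate $t$, or the optimal coefficient in (5) for $m\ge3$.

## Appendix: Proofs of Main Theorems

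We represent $Z_i=\zeta(U_i)$, where $\zeta$ is nonincreasing and the *ranks* $U_i$ are independent and uniform on $(0,1)$. Let $\mathbf e_i$ be the coordinate vectors. For every $q\in\mathbb R^m$ and $z\ne0$, expanding the squares gives

$$\sum_iz_i\|\mathbf e_i-q\|^2=g(z)+s\,\|q-z/s\|^2\ge g(z). \tag{6}$$

The inequality is trivial at $z=0$. The forecast $q$ need not be a probability vector.

### A. Lemma 1

(a) Put $Z_i(x)=w_if_i(x)$. Then $W\epsilon$, $WG$, $WH$ and $W$ are the integrals over $x$ of $b$, $g$, $h$ and $s$ at $Z(x)$. For almost every $x$, the entries of $Z(x)$ are i.i.d. and integrable. Integrate the assumed inequality and apply Tonelli's theorem.

(b) On $[0,1]$ take $f_i(x)=\zeta((x-\Theta_i)\bmod1)/\mathbb EZ_1$, with independent uniform $\Theta_i$. For each $x$, the vector $(f_i(x))_i$ has the law of $Z/\mathbb EZ_1$. The claim follows because $b,g,h$ are homogeneous of degree one. For $d>1$, append uniform coordinates. ∎

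### B. Theorem 1

We first reduce the problem for all $m$ to two conditions on a function of two variables.

**Lemma 2.** *Let $\lambda,\mu\ge0$, and let $Q:(0,1)^2\to\mathbb R$ be bounded and measurable. Suppose that*

$$\int_0^1\big[(1-Q(u,v))^2+Q(v,u)^2\big]\,dv\le\lambda u+\mu\quad\text{for all }u, \tag{7}$$

$$1+\int_0^1\!\!\int_0^1\big[Q(u,v)^2+Q(v,u)^2\big]\,du\,dv\le\lambda. \tag{8}$$

*Then $\bar G\le\lambda\bar\epsilon+\mu$ for every population and every $m\ge2$.*

*Proof.* Let $\tau$ be the third smallest rank, with $\tau=1$ if $m=2$. Condition on the unordered pair of indices with the two smallest ranks, and on the values of all other ranks. Call the pair $\{1,2\}$. Then $u=U_1/\tau$ and $v=U_2/\tau$ are independent and uniform, and $T=\sum_{i\ge3}Z_i$ is fixed. Write $\mathbb E'$ for the conditional expectation.

Since $b(Z)=\zeta(\tau\max(u,v))+T$,

$$\mathbb E'b=2\int_0^1u\,\zeta(\tau u)\,du+T,\qquad\mathbb E's=2\int_0^1\zeta(\tau u)\,du+T. \tag{9}$$

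Apply (6) with $q=(Q(u,v),Q(v,u),0,\dots,0)$. Condition (7) bounds the terms $i=1,2$. For $i\ge3$ we have $\|\mathbf e_i-q\|^2=1+\|q\|^2$, so (8) bounds the other terms. Thus

$$\mathbb E'g\le2\int_0^1(\lambda u+\mu)\zeta(\tau u)\,du+\lambda T\le\lambda\,\mathbb E'b+\mu\,\mathbb E's .$$

Take expectations and use Lemma 1(a). ∎

Now define

$$a(u,v)=\frac{u^2}{u^2+v^2},\qquad\sigma(u,v)=uv\min(u,v)\Big(1-\frac{uv}2\Big),\qquad Q=1-a-\sigma .$$

The term $1-a$ is the posterior between the two leading classes when $\zeta(u)=u^{-2}$. The shrinkage $\sigma$ reduces the loss charged to the remaining classes. We verify (7) and (8) with $\lambda=\pi/2$ and $\mu=0$.

*Condition (7).* Since $\sigma$ is symmetric, $Q(v,u)=a(u,v)-\sigma(u,v)$. The integrand in (7) is therefore $2a^2+2\sigma^2$. We have $\int_0^\infty2a^2\,dv=\pi u/2$. Substituting $v\mapsto1/v$ on $(1,\infty)$ gives

$$\int_0^12a^2\,dv=\frac\pi2u-r(u),\qquad r(u):=2\int_0^1\frac{u^4v^2}{(1+u^2v^2)^2}\,dv. \tag{10}$$

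For $y\ge0$ we have $(1-y/2)(1+y^2)=1-y(1-y)^2/2\le1$. Taking $y=uv$ shows that

$$0\le\sigma(u,v)\le\frac{u^2v}{1+u^2v^2}. \tag{11}$$

Hence $\int_0^12\sigma^2dv\le r(u)$, and (7) holds.

*Condition (8).* The integrand is $1-2a(1-a)-2\sigma+2\sigma^2$. The ratio $\min(u,v)/\max(u,v)$ is uniform, so

$$\iint a(1-a)=\int_0^1\frac{y^2\,dy}{(1+y^2)^2}=\frac\pi8-\frac14 .$$

From $\iint(uv)^k\min(u,v)^j=2/[(k+j+1)(2k+j+2)]$ we get

$$\iint\sigma=\frac2{15}-\frac1{28}=\frac{41}{420},\qquad\iint\sigma^2=\frac1{20}-\frac1{30}+\frac1{168}=\frac{19}{840}.$$

The left side of (8) is thus

$$\frac52-\frac\pi4-\frac3{20}=\frac{47}{20}-\frac\pi4<\frac\pi2, \tag{12}$$

because $\pi>47/15$. This proves $\bar G\le\frac\pi2\bar\epsilon$.

The bound $\bar\epsilon\le\bar G$ follows from $\sum_iz_i^2\le s\max_iz_i$. It is an equality for identical equiprobable classes. The optimality of π/2 follows from the construction in Appendix C. ∎

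### C. Theorem 2

On $(0,\infty)$ define

$$k(z,y)=\frac{4zy}{(z+y)^3}=\partial_y\frac{2y^2}{(z+y)^2}=\partial_z\partial_y\frac{2zy}{z+y},\qquad KF(z)=\int_0^\infty k(z,y)F(y)\,dy .$$

The kernel is symmetric and integrates to 2 in each variable. By the beta integral, $K$ multiplies $z^{-\nu}$ by $2\pi\nu(1-\nu)/\sin\pi\nu$ when $0<\operatorname{Re}\nu<1$. Taking $\nu=\frac12\pm i\omega$, we see that $K$ multiplies each function $z^{-1/2}\sin(\omega\ln z+\theta)$ by

$$\lambda_\omega=\frac\pi2\,\frac{1+4\omega^2}{\cosh\pi\omega}=\frac\pi2\Big(1-\frac{\pi^2-8}2\,\omega^2+O(\omega^4)\Big). \tag{13}$$

**Upper bound, uniformly in $m$.** Fix $\theta\in(0,\pi/2)$ and let

$$\Lambda(z)=z^{-1/2}\,\frac{\sin(\omega\ln z+\theta)}{\sin\theta},\qquad z_1=e^{(\pi-\theta)/\omega}.$$

For $0<2\omega<\tan\theta$, the function $\Lambda$ decreases from 1 to 0 on $[1,z_1]$. Let $z(u)$ be its inverse there, and put $\tilde u=z(u)^{-1/2}$. For each $u$, $\tilde u\to u$ as $\omega\to0$.

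Since (12) is strict, we can fix $\kappa\in(0,1)$ such that $1-a-\kappa\sigma$ still satisfies (8) strictly with $\lambda=\pi/2$. Set

$$Q_\omega(u,v)=1-a(\tilde u,\tilde v)-\kappa\,\sigma(\tilde u,\tilde v).$$

By bounded convergence, $Q_\omega$ satisfies (8) with $\lambda=\lambda_\omega$ for all small $\omega$.

The integrand in (7) is now $2a(\tilde u,\tilde v)^2+2\kappa^2\sigma(\tilde u,\tilde v)^2$. Write $z=z(u)$, so that $a(\tilde u,\tilde v)=z(v)/(z+z(v))$. For uniform $v$, the tail function $F$ of $z(v)$ equals 1 on $(0,1)$, equals $\Lambda$ on $[1,z_1]$, and vanishes afterwards. Hence $\int_0^12a(\tilde u,\tilde v)^2dv=KF(z)$. Since $K\Lambda(z)=\lambda_\omega u$,

$$\lambda_\omega u-\int_0^12a(\tilde u,\tilde v)^2dv=\int_0^1k(z,y)(\Lambda(y)-1)\,dy+\int_{z_1}^\infty k(z,y)\Lambda(y)\,dy. \tag{14}$$

The last integral is at least $-\mu$, where $\mu=2z_1^{-1/2}/\sin\theta$.

The same calculation for the function $y^{-1/2}$, compared with (10), gives

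$$\int_0^1k(z,y)(y^{-1/2}-1)\,dy=r(\tilde u).$$

We also have $k(z,y)\le4y\tilde u^4$ and $|\Lambda(y)-y^{-1/2}|\le\omega y^{-1/2}|\ln y|/\sin\theta$. The first integral on the right of (14) is therefore $r(\tilde u)+O(\omega)\tilde u^4$, uniformly in $u$.

The function $v\mapsto v^2/(1+\tilde u^2v^2)^2$ is 2-Lipschitz on $[0,1]$. By (11),

$$\int_0^12\sigma(\tilde u,\tilde v)^2dv\le r(\tilde u)+4\tilde u^4\int_0^1|\tilde v-v|\,dv=r(\tilde u)+o(1)\tilde u^4 ,$$

again uniformly in $u$. Since $r(\tilde u)\ge\tilde u^4/6$, the margin $(1-\kappa^2)r(\tilde u)$ absorbs both error terms. So (7) holds with $\lambda_\omega$ and $\mu$ for all small $\omega$.

Lemma 2 now gives $\Gamma(t)\le\lambda_\omega t+\mu$. Put $\ell=\ln(1/t)$ and $\omega=(\pi-2\theta)/(2\ell)$. Then

$$\mu=O\big(t^{(\pi-\theta)/(\pi-2\theta)}\big)=o(t/\ell^2).$$

Substitute in (13), let $t\to0$, and then let $\theta\to0$. This proves the upper bound.

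**Lower bound, for fixed $m$.** Now take $\Lambda(z)=z^{-1/2}\sin(\omega\ln z)$ and $z_1=e^{\pi/\omega}$. Define $z_0\in(1,e^2)$ by $\omega\ln z_0=\arctan2\omega$. Then $\Lambda$ decreases on $[z_0,z_1]$.

Let $F$ equal $\Lambda(z_0)$ on $[0,z_0]$, equal $\Lambda$ on $[z_0,z_1]$, and vanish afterwards. Write $(\cdot,\cdot)$ for the integral of a product over $(0,\infty)$. Direct calculation gives

$$0\le F\le2\omega,\qquad(F,F)=\frac\pi{2\omega}+O(1),\qquad\int F\asymp\omega\sqrt{z_1}. \tag{15}$$

The difference $R=F-\Lambda$ vanishes on $[z_0,z_1]$, and $KF-\lambda_\omega F=KR-\lambda_\omega R$. We claim that

$$(F,|R|)+(F,K|R|)=O(\omega^2). \tag{16}$$

For either $c\in\{z_0,z_1\}$, both $F(z)$ and $|R(z)|$ are at most $C\omega z^{-1/2}(1+|\ln(z/c)|)$, with $C$ absolute. In particular $\int_0^{z_0}|R|=O(\omega)$. Together with $F\le2\omega$, this bounds $(F,|R|)$ and the part of $\iint F(z)k(z,y)|R(y)|$ where $z,y<z_0$.

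The remaining regions are $y<z_0<z$ and $z<z_1<y$. In each, put $z=ce^\xi$ and $y=ce^\eta$, where $c$ is the separating endpoint. Then $\xi$ and $\eta$ have opposite signs, and

$$(zy)^{-1/2}k(z,y)\,dz\,dy\le4e^{-3(|\xi|+|\eta|)/2}\,d\xi\,d\eta .$$

The right side is integrable against $(1+|\xi|)(1+|\eta|)$, which proves (16). Consequently

$$\frac{(F,KF)}{(F,F)}=\lambda_\omega+O(\omega^3).$$

Let $\mathbb P(Z_i>z)=\omega^2F(z)$ for $z\ge0$. Then $\mathbb P(Z_i>0)\le2\omega^3$, and

$$\mathbb E\min(Z_1,Z_2)=\omega^4(F,F),\qquad\mathbb E\frac{2Z_1Z_2}{Z_1+Z_2}=\omega^4(F,KF).$$

For an upper bound on $\mathbb Eb$, use $b\le\sum_{i<j}\min(Z_i,Z_j)$. For lower bounds on $\mathbb Eb$ and $\mathbb Eg$, keep only the events on which exactly two entries are nonzero. This yields

$$\mathbb Eb=(1-O(\omega^3))\binom m2\omega^4(F,F),\qquad\mathbb Eg\ge(1-O(\omega^3))\binom m2\omega^4(F,KF).$$

By Lemma 1(b) and (15), there is a population with

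$$\bar G/\bar\epsilon\ge\lambda_\omega-O(\omega^3),\qquad\ln(1/\bar\epsilon)=\frac\pi{2\omega}+O(1).$$

Its $\bar\epsilon$ is continuous in $\omega$, so it takes every sufficiently small positive value. Equation (13) completes the proof. ∎

### D. Theorem 3

Given $U_i$, the probability that index $i$ has the smallest rank is $V_i=(1-U_i)^{m-1}$. Hence $\mathbb E\max_iZ_i=\sum_i\mathbb E[Z_iV_i]$.

For $\beta\in(0,1)$, use (6) with $q_i=1-\sqrt{1-\beta V_i}$. The density of $V_j$ at $v$ is at most $1/((m-1)v)$. Therefore

$$\mathbb E\big[\|\mathbf e_i-q\|^2\mid U_i\big]\le1-\beta V_i+J,\qquad J=\int_0^1\big(1-\sqrt{1-\beta v}\big)^2\frac{dv}v .$$

It follows that $\mathbb Eg\le\beta\,\mathbb Eb+(1-\beta+J)\mathbb Es$. By Lemma 1(a), $1-\bar G\ge\beta A-J$ whenever $\bar\epsilon\le1-A$.

Choose $\beta=4A/(1+A)^2$. The substitution $y=\sqrt{1-\beta v}$ gives

$$J=\int_{(1-A)/(1+A)}^1\frac{2y(1-y)}{1+y}\,dy=\frac{8A}{1+A}-\beta-4\ln(1+A).$$

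Thus $\beta A-J=\Psi(A)$, which is (4).

For the converse let $c=2A/(1-2A)$ and $Z_i=1+cmV_i$. We have $\mathbb EV_i=1/m$, $\mathbb EV_i^2=1/(2m-1)$ and $s\ge m$. The population of Lemma 1(b) therefore satisfies

$$1-\bar\epsilon=\frac{1+cm^2/(2m-1)}{m(1+c)}\ge A,\qquad1-\bar G\le\frac{\mathbb EZ_1^2}{m(1+c)}\xrightarrow[m\to\infty]{}\frac{2A^2}{1-2A}.$$

Finally, by Jensen's inequality,

$$\frac{\Psi(A)}{A^2}=\int_0^1\frac{4x\,dx}{(1+Ax)^2}\ge\frac2{(1+2A/3)^2}.$$

The right side tends to 2 as $A\to0$ and exceeds 1 for $A\le0.6$. So $\Gamma(t)<2t-t^2$ for $t\ge0.4$. For $t<0.4$, Theorem 1 gives $\Gamma(t)\le\pi t/2<2t-t^2$. ∎

### E. Theorem 4

For every probability vector $q$, Gibbs' inequality gives $h(z)\le\sum_iz_i\ln(1/q_i)$. Condition as in Lemma 2. Give mass $\max(u,v)^2/(u^2+v^2)$ to the index with the smallest rank, and divide the rest equally among the other $m-1$ indices. Then

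$$\ln(1/q_1)=\ln(1+u^2/v^2)+\mathbf 1\{u>v\}\ln(m-1).$$

Put $\lambda=\pi+\ln(m-1)$. Since $\int_0^\infty\ln(1+y^{-2})\,dy=\pi$, the integral of this expression over $v\in(0,1)$ is at most $\lambda u$. Index 2 is symmetric. For $i\ge3$,

$$\mathbb E'\ln(1/q_i)=\ln(m-1)+\int_0^1\ln(1+y^{-2})\,dy\le\lambda .$$

By (9), $\mathbb E'h\le\lambda\,\mathbb E'b$. Lemma 1(a) gives (5).

For $m=2$, take $Z_i=X_i^{-2}\mathbf 1\{X_i\ge\gamma\}$ with independent uniform $X_i$. Then $\mathbb Eb\le2\ln(1/\gamma)$. For fixed $M>1$ and small $\gamma$, the substitution $X_1=x$, $X_2=xy$ gives

$$\mathbb Eh\ge2\int_{M\gamma}^{1/M}\frac{dx}x\int_{1/M}^M\ln(1+y^{-2})\,dy .$$

Let $\gamma\to0$ and then $M\to\infty$. With Lemma 1(b), this shows that π is optimal.

For general $m$, identical equiprobable classes have $H/\epsilon=\frac m{m-1}\ln m>\ln(m-1)$. ∎

### F. Theorem 5

We use the following case of the inequality of McDiarmid and Reed [21]. Let $S\ge0$ be a function of independent variables. Suppose there are functions $S_i$, not depending on the $i$th variable, with $0\le S-S_i\le1$ and $\sum_i(S-S_i)\le2S$. Then for $t>0$,

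$$\mathbb P(S\ge\mathbb ES+t)\le e^{-t^2/(4\mathbb ES+4t)},\qquad\mathbb P(S\le\mathbb ES-t)\le e^{-t^2/(4\mathbb ES+2t/3)}. \tag{17}$$

Let $z^{-i}$ be $z$ with its $i$th entry set to zero. Then

$$b(z)-b(z^{-i})=\min\big(z_i,\max_{j\ne i}z_j\big),\qquad0\le g(z)-g(z^{-i})\le\frac{2z_i(s-z_i)}s. \tag{18}$$

For $g$, the lower bound follows from $\partial_ig=\|\mathbf e_i-z/s\|^2$, and the upper bound from $g=\sum_{j\ne k}z_jz_k/s$. The differences in (18) are at most $z_i$ and $2z_i$, respectively. Their sums over $i$ are at most $2b$ and $2g$. Since $\int w_if_i\le1$, the bounds (17) apply to both $B=W\epsilon$ and $D=WG/2$.

Put $L=\ln(2/\alpha)$. Use the upper tail for $D$ with $t=2\sqrt{L\,\mathbb ED}+4L$. Use the lower tail for $B$ with $t=\sqrt{5L\,\mathbb EB}$, noting that this event is empty if $t>\mathbb EB$. With probability at least $1-\alpha$,

$$\sqrt D\le\sqrt{\mathbb ED}+2\sqrt L,\qquad\sqrt{\mathbb EB}\le\sqrt B+\sqrt{5L}.$$

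Theorem 1 says that $2\mathbb ED\le\frac\pi2\mathbb EB$. Hence

$$\sqrt{WG}\le\sqrt{\pi W\epsilon/2}+\big(\sqrt{5\pi/2}+\sqrt8\big)\sqrt L .$$

The last coefficient is less than 6. Dividing by $\sqrt W$ gives the lower bound, and the upper bound is part of (1). ∎

### G. Proposition 1

Draw $m$ of the $N$ classes with replacement, so that Theorem 1 applies. Replace each repeated draw by a uniformly chosen unused class. By symmetry the result is a uniform $m$-subset. The expected number of replacements is at most $\binom m2/N$.

By (18), one replacement changes $G$ by at most $2/m$ and $\epsilon$ by at most $1/m$. The mean of $G-\frac\pi2\epsilon$ therefore increases by at most $(1+\pi/4)(m-1)/N\le2(m-1)/N$. ∎
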